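\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\def\dd{{\rm d}}
\def\tr{\operatorname{tr}}
\def\Cp{\operatorname{Cap}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title[Moderate deviations of Gaussian suprema]{Moderate deviations of suprema of weakly correlated Gaussian processes\\ A variational criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with variances at most one. Assume that in each row of its covariance matrix all but $n^{o(1)}$ entries are $o(1/\log n)$. We prove that, for arbitrary levels $\Theta_j$,
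$$-\log \P\{X_j\le \Theta_j,\ 1\le j\le n\}\ \approx\ \inf_Y\Big\{\text{relative entropy of $Y$}+\sum_j\P\{Y_j>\Theta_j\}\Big\},$$
where $Y$ runs over Gaussian vectors with smaller covariance and with means $\E Y_j\le\Theta_j$. The two sides agree up to a factor $1+o(1)$, an additive error $1/n$ and a shift $o(\sqrt{\log n})$ of the levels. This fails for correlations of order $1/\log n$.

For stationary sequences with covariance tending to zero, we express the exponent of $\P\{\max_{j\le n}|X_j|\le\sqrt{2\eta\log n}\}$, $0<\eta<1$, through the limiting distribution of the local dimension of the spectral measure, when this limit exists. For weakly correlated almost periodic Gaussian polynomials with separated frequencies the formula becomes explicit. For Gaussian Dirichlet polynomials of length $N$ with coefficients $k^{-\sigma}$, $0\le\sigma<1/2$, on $[0,N^\alpha]$, $\alpha>1$, it exhibits a phase transition and gives the exact large deviation rate below it. Finally, for Harper's process over the primes $p\le x$, the probability of staying below $\eta\log\log x$ on $[1,2(\log\log x)^2]$ is $\exp\{-(\log x)^{1-\eta+o(1)}\}$, for fixed $0<\eta<1$.
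\end{abstract}
\maketitle

\section{Introduction-Results}\label{s1}

This paper is about the probability that a Gaussian process stays well below its typical maximum, that is, about the size of $\Upsilon$ in
\begin{equation}\label{pb}
\P\Big\{\sup_{t\in T}X(t)\le\Theta\Big\}=e^{-\Upsilon},
\end{equation}
when the process depends on a large parameter. For $n$ independent standard variables and $\Theta=\sqrt{2\eta\log n}$, $0<\eta<1$, one has $\Upsilon=n^{1-\eta+o(1)}$. Correlations that are $o(1/\log n)$ do not affect the limit law of the maximum (Berman \cite{Be}). They can nevertheless change the order of magnitude of $\Upsilon$.

Weber \cite{W} asks for lower bounds on $\Upsilon$ for Gaussian vectors with small correlations and for Gaussian polynomials. He records such a bound for correlations of order $1/n$, treats trigonometric polynomials by the decoupling inequality of Klein, Landau and Shucker \cite{KLS}, and approximates almost periodic polynomials by cyclic ones. He points out that no result of this type is known for random Dirichlet polynomials, apart from the work of Harper \cite{H} on a sum over primes.

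Other general bounds are due to Li and Shao \cite{LS}, Paouris and Valettas \cite{PV}, and Lopes and Yao \cite{LY}. Mourtada \cite{M} has characterized, up to universal constants, the Gaussian measure of a symmetric convex set through covering numbers and local widths of its polar body. The leading constant of $\Upsilon$ is known in entropic repulsion, where the event is produced by a change of the mean. See Bolthausen, Deuschel and Zeitouni \cite{BDZ} for the free field, and Feldheim, Feldheim and Muirhead \cite{FFM} for stationary fields with a spectral singularity at the origin and no singular continuous spectrum.

We prove a formula for $\Upsilon$ that is valid for every covariance satisfying a condition of Berman's type. It requires no stationarity, no sign condition and no spectral regularity.

\subsection{A variational criterion.}
Write $X_j=\la g,v_j\ra$, $1\le j\le n$, where $g$ is a standard Gaussian vector in some $\R^d$ and $|v_j|\le1$. Any such representation may be used. A \emph{tilt} is a pair $(h,A)$, where $h\in\R^d$ and $A$ is a symmetric matrix with $0\prec A\preceq I$. To a tilt we attach
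$$Y_j=\la h+Ag,v_j\ra,\qquad m_j=\la h,v_j\ra,\qquad \sigma_j=|Av_j|,$$
$$S(A)=\tfrac12\tr(A^2-I)-\log\det A .$$
The relative entropy of $h+Ag$ with respect to $g$ is $\frac12|h|^2+S(A)$. For $\Theta\in\R^n$ and $0<w\le1$, put
\begin{align*}
\Upsilon(\Theta)&=-\log\P\{X_j\le\Theta_j,\ 1\le j\le n\},\\
\Lambda_w(\Theta)&=\inf\Big\{\tfrac12|h|^2+wS(A)+\sum_{j=1}^n\P\{Y_j>\Theta_j\}\Big\},\qquad \Lambda=\Lambda_1 ,
\end{align*}
the infimum being over all tilts with $m_j\le\Theta_j$ for every $j$. Two-sided events are included by adjoining the variables $-X_j$. Our assumption is
\begin{equation}\label{H}
\#\big\{j:\ |\E X_iX_j|>\lambda\big\}\le M,\qquad 1\le i\le n .
\end{equation}

\begin{theorem}[\bf Variational criterion]\label{main}
Let $X$ be a centered Gaussian vector in $\R^n$ with variances at most $1$.

{\rm (i)} For every $\Theta\in\R^n$ and every real $\delta\ge2$,
$$\Upsilon(\Theta+\delta)\le\big(1+4e^{-\delta^2/2}\big)\Lambda(\Theta).$$

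{\rm (ii)} Let $0<\e<1$, $\lambda_n\log n\to0$ and $M_n=n^{o(1)}$. Let $n$ be large enough in terms of these data, and let \eqref{H} hold with $\lambda_n,M_n$. Then for every $\Theta\in\R^n$,
$$\Upsilon(\Theta)\ge(1-\e)\,\Lambda\big(\Theta+\e\sqrt{\log n}\big)-1/n .$$

{\rm (iii)} If $\lambda_n\log n\to0$ is weakened to $\lambda_n\to0$, then {\rm (ii)} holds with $\Lambda_w$, $w=n^{-\e}$, in place of $\Lambda$.
\end{theorem}

Thus three mechanisms account for a low maximum: moving the mean, shrinking the covariance, and removing the remaining exceedances one at a time, at unit cost each. The conditions on $\lambda_n$ in (ii) and (iii) are both optimal (Remark \ref{opt}).

\subsection{The stationary case.}
Let $\{X_j,j\in\Z\}$ be a centered stationary Gaussian sequence with covariance $r(j)=\int e^{ijx}\mu(\dd x)$, where $\mu$ is a probability measure on $\R/2\pi\Z$. We assume that
\begin{equation}\label{Wk}
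\#\{0\le j\le n:\ |r(j)|>\lambda\}=n^{o(1)}\qquad\text{for every }\lambda>0 .
\end{equation}
This holds whenever $r(j)\to0$, however slowly. Let
$$D_n(x)=\frac{\log\mu([x-\frac1n,x+\frac1n])}{\log(1/n)},\qquad \frac1{\Cp(n)}=\min_\omega\ \E\Big(\sum_{j=1}^n\omega_jX_j\Big)^2,$$
the minimum being over probability vectors. Under $\mu$ the local dimensions $D_n$ are tight. The next theorem also holds, with the same proof, along any subsequence on which they converge in law.

\begin{theorem}\label{stat}
Assume \eqref{Wk}, and assume that $D_n$ converges in law under $\mu$ to a random variable $D$. Let $0<\eta<1$, $\Theta_n=\sqrt{2\eta\log n}$ and
$$\beta=\sup\big\{b\in[0,1]:\ (1-b)\,\P\{D\ge b\}\ge\eta\big\}.$$

{\rm (1)} We have $\P\{\max_{1\le j\le n}|X_j|\le\Theta_n\}=\exp\{-n^{\beta+o(1)}\}$.

{\rm (2)} If $\log\mu([-y,y])/\log y\to\kappa\in[0,\infty]$ as $y\downarrow0$, then
$$\P\Big\{\max_{1\le j\le n}X_j\le\Theta_n\Big\}=\exp\big\{-n^{\min(\beta,\kappa)+o(1)}\big\}.$$

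{\rm (3)} Suppose further that $0<\kappa<1$ and $\P\{D=\kappa\}=0$. Put $\eta_*=(1-\kappa)\P\{D>\kappa\}$, and let now $0\le\eta<\eta_*$. For every $0<\e<1$ and all large $n$,
$$(1-\e)\Cp\big(\lfloor(1-\e)n\rfloor\big)\le\frac{-\log\P\{\max_{1\le j\le n}X_j\le\Theta_n\}}{(\sqrt{\eta_*}-\sqrt\eta)^2\log n}\le(1+\e)\Cp(n).$$
\end{theorem}

In (1), the exponent $1-\eta$ of the independent case holds for all $\eta$ exactly when $D=1$ almost surely. For absolutely continuous $\mu$, the constant in (3) is the one found in \cite{FFM}, where it is also shown that a singular continuous component can invalidate it. Under our assumptions, (3) identifies the correction: what counts is the spectral mass of local dimension greater than $\kappa$.

As an example take the Cantor measure, $r(j)=\prod_{k\ge1}\cos(2\pi j3^{-k})$. Each pair of consecutive ternary digits of $2j$ other than $00$ and $22$ contributes a factor of modulus at most $\cos(\pi/9)$, so \eqref{Wk} holds. Here $\kappa=\infty$, and the exponent in (1) and (2) is $\min(1-\eta,\log2/\log3)$.

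\subsection{The almost periodic case.}
Consider
$$X(t)=\sum_{k=1}^Na_k\big(g_k\cos L_kt+g'_k\sin L_kt\big),\qquad 0\le t\le U,$$
where $\sum a_k^2=1$ and $0<L_1<\dots<L_N$. All data may depend on $U\to\infty$. Let $r(t)=\sum a_k^2\cos L_kt$, and define
\begin{align*}
\mathcal I(s)&=\inf\Big\{\sum_k(s_k-1-\log s_k):\ 0<s_k\le1,\ \sum_ka_k^2s_k\le s\Big\},\\
\Gamma(\eta)&=\inf_{0<s\le1}\big\{\mathcal I(s)+U^{1-\eta/s}\big\}.
\end{align*}

\begin{theorem}\label{ap}
Assume that $L_N\le U^{o(1)}$, that $UL_1\ge U^c$ for some fixed $c>0$, and that $U\min_k(L_{k+1}-L_k)\to\infty$. Assume also that, for some $\lambda=o(1/\log U)$, the set $\{t\in[0,U]:|r(t)|>\lambda\}$ can be covered by $U^{o(1)}$ unit intervals. Let $0<\eta<1$, $0<\e<\min(\eta,1-\eta)$ and $\Theta=\sqrt{2\eta\log U}$. Then for large $U$,
$$e^{-(1+\e)\Gamma(\eta-\e)}\le\P\Big\{\sup_{[0,U]}|X|\le\Theta\Big\}\le\P\Big\{\sup_{[0,U]}X\le\Theta\Big\}\le e^{-(1-\e)\Gamma(\eta+\e)} .$$
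\end{theorem}

\begin{corollary}[\bf Dirichlet polynomials]\label{dir}
Fix $0\le\sigma<1/2$, $\alpha>1$ and $0<\eta<1$. Let $U=N^\alpha$, $\mathcal A_N=\sum_{k=2}^Nk^{-2\sigma}$ and
$$X_N(t)=\sum_{k=2}^Nk^{-\sigma}\big(g_k\cos(t\log k)+g'_k\sin(t\log k)\big),$$
$$\Upsilon_N=-\log\P\Big\{\sup_{0\le t\le U}X_N(t)\le\sqrt{2\eta\mathcal A_N\log U}\Big\}.$$

{\rm (1)} If $\eta\ge1-1/\alpha$, then $\Upsilon_N=U^{1-\eta+o(1)}$.

{\rm (2)} If $\eta<1-1/\alpha$, put $s=\eta\alpha/(\alpha-1)$ and define $\theta>0$ by $(1-2\sigma)\int_0^1(y^{2\sigma}+\theta)^{-1}\dd y=s$. Then
$$\lim_{N\to\infty}\frac{\Upsilon_N}N=\int_0^1\Big(\log\big(1+\theta y^{-2\sigma}\big)-\frac\theta{y^{2\sigma}+\theta}\Big)\dd y .$$
For $\sigma=0$ this limit is $s-1-\log s$.
\end{corollary}

Now let $p$ run over the primes, and consider Harper's process
$$X_x(t)=\sum_{p\le x}g_p\,\frac{\cos(t\log p)}{p^{1/2+1/\log x}},\qquad 1\le t\le T=2(\log\log x)^2 .$$
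Harper \cite[Cor.\,2]{H} bounded by $O((\log\log\log x)^{-1/2})$ the probability that it stays below a certain level asymptotic to $\log\log x$. The process is logarithmically correlated, so Theorem \ref{main}(ii) and (iii) do not apply. The same tools nevertheless settle \eqref{pb} at every fixed fraction of that level.

\begin{theorem}\label{har}
For fixed $0<\eta<1$, as $x\to\infty$,
$$\P\Big\{\sup_{1\le t\le T}X_x(t)\le\eta\log\log x\Big\}=\exp\big\{-(\log x)^{1-\eta+o(1)}\big\}.$$
\end{theorem}

{\bf Discussion.} Theorem \ref{main}(i) and (ii) give the leading constant of $\Upsilon$ when $\Lambda$ is large and insensitive to the shift of levels, as in Corollary \ref{dir}(2). When the exceedance term dominates, the shift costs a factor $n^{o(1)}$, and we obtain only the exponent. For faster decay of correlations the shift can be made much smaller (Remark \ref{shift}).

The proof of (ii) represents the conditioned vector as a Gaussian vector plus a remainder lying in the Wiener chaoses of order at least two. It then shows that such a remainder cannot improve on the best tilt. Optimizing over Gaussian laws is known as Gaussian variational inference. The fact that its optimality conditions remove the Hermite terms of low order was used by Katsevich and Rigollet \cite{KR} for smooth posterior densities. Lacker, Mukherjee and Yeung \cite{LMY} used log-concavity to control approximation by product measures. The specific difficulty here is that the tilted vector need not satisfy Berman's condition. This is dealt with in Proposition \ref{chaos}.

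\vskip4pt\noindent{\it Notation.} The variables $g_k,g_k',\zeta$ are independent and $\mathcal N(0,1)$, $\varphi$ is their density and $\Psi(z)=\P\{\zeta>z\}$. The law of $g$ is $\gamma$. For matrices, $\|\cdot\|_2$ is the Hilbert-Schmidt norm and $\|\cdot\|$ the operator norm. For a tilt, and for $y,z\ge0$, we have the elementary inequalities
\begin{equation}\label{elem}
\|I-A\|_2^2\le2S(A),\quad\ \|I-A^2\|_2^2\le4S(A),\quad\ \Psi(z+y)\le e^{-y^2/2}\Psi(z).
\end{equation}
We fix a nonzero smooth $\phi_0\ge0$ with compact support in $(0,1)$. From now on $(\omega_j)_{j\le n}$ is the probability vector proportional to $\phi_0(j/n)$. Then $\omega_j=O(1/n)$, and summation by parts gives, for every $k\ge1$,
\begin{equation}\label{win}
\Big|\sum_j\omega_je^{ijx}\Big|\le C_k(1+n|x|)^{-k},\qquad|x|\le\pi .
\end{equation}

\section{Transport and correlation inequalities for Gaussian vectors.}\label{s2}

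Let $K\subset\R^d$ be closed and convex, with $\gamma(K)=e^{-\Upsilon}>0$. By Brenier's theorem \cite{Br}, there is a gradient $\mathcal T$ of a convex function that carries $\gamma$ to $\gamma(\,\cdot\,|K)$. By Caffarelli's contraction theorem \cite{Ca}, $\mathcal T$ is $1$-Lipschitz. Its Jacobian matrix $\mathcal T'$ is therefore symmetric with $0\preceq\mathcal T'\preceq I$ almost everywhere. By McCann \cite[Th.\,4.4]{Mc},
\begin{equation}\label{MA}
e^{-|x|^2/2}=e^{\Upsilon}e^{-|\mathcal T(x)|^2/2}\det\mathcal T'(x)\qquad\text{for almost every }x .
\end{equation}
The next lemma refines Talagrand's transport inequality \cite{Ta}, along the lines of its proof in \cite{CE}.

\begin{lemma}\label{dec}
We have $\mathcal T(g)=h_0+A_0g+R$, where $(h_0,A_0)$ is a tilt with $h_0\in K$, the coordinates of $R$ are orthogonal in $L^2$ to all affine functions of $g$, and
$$\tfrac12|h_0|^2+S(A_0)+\tfrac12\E|R|^2\le\Upsilon .$$
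\end{lemma}
\begin{proof}
Put $h_0=\E\mathcal T(g)\in K$ and $A_0=\E\mathcal T'(g)$. By \eqref{MA}, $\mathcal T'\succ0$ almost everywhere, so $0\prec A_0\preceq I$. Gaussian integration by parts shows that $h_0+A_0g$ is the projection of $\mathcal T(g)$ on the affine functions. Hence $\E|\mathcal T(g)|^2=|h_0|^2+\tr A_0^2+\E|R|^2$. Taking logarithms and expectations in \eqref{MA},
$$\Upsilon=\tfrac12\E|\mathcal T(g)|^2-\tfrac d2-\E\log\det\mathcal T'(g).$$
Finally $\E\log\det\mathcal T'(g)\le\log\det A_0$ by concavity.
\end{proof}

\begin{lemma}\label{test}
Let $X(t)=\la g,v(t)\ra$, with $v$ continuous on a compact interval. Let $\psi(t)\ge0$ be a bounded measurable function of $(t,g)$ such that $\int\E\psi(t)\dd t=1$ and $\int\E[\psi(t)X(t)]\dd t\ge\Theta+1$. Then
$$-\log\P\{\sup X\le\Theta\}\ge\Big(2\iint\E[X(s)X(t)]\ \E[\psi(s)\psi(t)]\,\dd s\,\dd t\Big)^{-1}.$$
\end{lemma}
\begin{proof}
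Take $K=\{x:\sup_t\la x,v(t)\ra\le\Theta\}$; we may assume $\gamma(K)>0$. Lemma \ref{dec} and \eqref{elem} give $\E|g-\mathcal T(g)|^2\le2\Upsilon$. With $F=\int\psi(t)v(t)\dd t$ we have $\E\la g-\mathcal T(g),F\ra\ge1$, because $\mathcal T(g)\in K$. Hence $2\Upsilon\,\E|F|^2\ge1$.
\end{proof}

A related second moment bound, based on Ehrhard's inequality, is used for the Brownian sheet by Bilyk, Neumayer and Ullrich \cite{BNU}.

\begin{remark}
Let $X(t)=\sum a_k(g_k\cos2\pi j_kt+g_k'\sin2\pi j_kt)$ be a polynomial with distinct positive integers $j_k$, and let $\mathcal A=\sum a_k^2$. Its correlation function $r$ satisfies $\int_0^1r=0$ and $\int_0^1r^2=\sum a_k^4/2\mathcal A^2$. Apply Lemma \ref{test} to $X/\sqrt{\mathcal A}$ with $\psi(t)=\mathbf 1\{X(t)>(u+1)\sqrt{\mathcal A}\}/\Psi(u+1)$. Gebelein's inequality \cite{G} gives $|\E\psi(s)\psi(t)-1|\le|r(s-t)|/\Psi(u+1)$. Therefore
$$\P\Big\{\sup_{[0,1]}X\le u\sqrt{\mathcal A}\Big\}\le\exp\Big\{-\Psi(u+1)\,\mathcal A^2\Big/\sum a_k^4\Big\}.$$
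If $\sum a_k^4$ stays bounded and $u^2=2\eta\log\mathcal A\to\infty$, this gives $\Upsilon\ge\mathcal A^{2-\eta-o(1)}$, where \cite[Th.\,1.6]{W} gives $\mathcal A^{1-\eta-o(1)}$.
\end{remark}

We use the Khatri-\v Sid\'ak inequality \cite{Kh,Si} in the following form: $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$ if $C$ is a symmetric convex set and $C'$ a symmetric slab.

\begin{lemma}\label{grid}
Let $X(t)=\la g,v(t)\ra$ on an interval cut into $n$ intervals of length $\Delta$, with right endpoints $t_j$. Assume that $v$ is Lipschitz with constant at most $2/(\Delta\log n)$. Then as $n\to\infty$, uniformly in $\Theta>0$,
$$\P\{\sup|X|\le\Theta+3\}\ge(1-o(1))\,\P\big\{\max_j|X(t_j)|\le\Theta\big\}.$$
\end{lemma}
\begin{proof}
For each $i\ge1$, require the $n2^i$ increments of $X$ over the subintervals of length $2^{-i}\Delta$ to be at most $2^{-i/2}$ in modulus. Each such condition is a slab, and fails with probability at most $\exp(-2^i\log^2n/8)$. These probabilities have sum $o(1)$, and $\sum2^{-i/2}<3$. Apply the Khatri-\v Sid\'ak inequality repeatedly.
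\end{proof}

\section{Proof of Theorem \ref{main}.}\label{s3}

\subsection{Proof of (i).}
Let $(h,A)$ be a tilt with $m_j\le\Theta_j$ for all $j$. Put $\Pi=\sum_j\P\{Y_j>\Theta_j\}$, $\e=4e^{-\delta^2/2}$ and
$$G=\{x:\ |\la Ax,v_j\ra|\le\Theta_j-m_j+\delta,\ 1\le j\le n\}.$$
By \eqref{elem}, the $j$-th condition fails with probability at most $\frac\e2\P\{Y_j>\Theta_j\}\le\frac12$. The Khatri-\v Sid\'ak inequality gives $\ell:=-\log\gamma(G)\le\e\Pi$. Writing $\E_G$ for the expectation given $g\in G$,
$$e^{-\Upsilon(\Theta+\delta)}\ge\gamma(h+AG)=e^{-\ell}\det A\ \E_G\,e^{(|g|^2-|h+Ag|^2)/2}.$$
Let $P=I-A^2\succeq0$ and $W=\frac12(\tr P-\la Pg,g\ra)$. Since $\E_Gg=0$, Jensen's inequality yields
$$\Upsilon(\Theta+\delta)\le\ell+\tfrac12|h|^2+S(A)+\E_GW .$$
Next, $\log\E e^{\e W}=\frac12\tr(\e P-\log(I+\e P))\le\e^2\|P\|_2^2/4\le\e^2S(A)$. Hence $\e\,\E_GW\le\log\E_Ge^{\e W}\le\ell+\e^2S(A)$. It follows that
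$$\Upsilon(\Theta+\delta)\le\tfrac12|h|^2+(1+\e)\big(S(A)+\Pi\big),$$
which proves (i).

\subsection{Intermediate results.}
Let $K=\{x:\la x,v_j\ra\le\Theta_j,\ 1\le j\le n\}$. We may assume that $\Upsilon=\Upsilon(\Theta)$ is finite. Fix $a,\tau,w\in(0,1]$, and put
$$\Theta_j'=\Theta_j+3\tau\sqrt{\log n},\qquad V_j(y)=a\,\E(y+\tau\zeta-\Theta_j')_+ .$$
The functions $V_j$ are smooth, convex and nonnegative, and $V_j(y)\le n^{-4}$ for $y\le\Theta_j$. Consider
\begin{equation}\label{J}
\tfrac12|h|^2+wS(A)+\sum_j\E V_j(\la h+Ag,v_j\ra),\qquad h\in K,\quad A\succ0 .
\end{equation}
This function is continuous, and it tends to infinity when $(h,A)$ leaves every compact subset of its domain. Throughout this subsection $(h,A)$ is a minimizer and $J$ is the minimum. With $Y_j,m_j,\sigma_j$ as before, let
$$\theta_j=\E V_j''(Y_j),\qquad c_{ij}=\la Av_i,Av_j\ra,\qquad F=\sum_jV_j'(Y_j)v_j .$$
Let $f_j$ be $V_j'(Y_j)$ minus its projection on the affine functions of $g$, and let $\widetilde F=\sum_jf_jv_j$.

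\begin{proposition}\label{var}
The pair $(h,A)$ is a tilt, and
\begin{gather}
\sum_{i,j}\theta_i\theta_jc_{ij}^2\le4wJ,\label{v1}\\
\Upsilon\ge J-\tfrac12\E|\widetilde F|^2-n^{-3},\label{v2}\\
J\ge\Lambda_w\Big(\Theta+3\tau\sqrt{\log n}+1+\sqrt{2\log(1/a)}\Big).\label{v3}
\end{gather}
\end{proposition}
\begin{proof}
Let $Q=\sum_j\theta_jv_j\otimes v_j\succeq0$. Differentiating \eqref{J} in $A$ and integrating by parts gives
$$w(A-A^{-1})+\tfrac12(AQ+QA)=0 .$$
In an eigenbasis of $A$, this linear equation in $Q$ is seen to have the unique solution $Q=w(A^{-2}-I)$. Thus $A\preceq I$. Moreover
$$\sum_{i,j}\theta_i\theta_jc_{ij}^2=\|AQA\|_2^2=w^2\|I-A^2\|_2^2\le4w^2S(A),$$
and \eqref{v1} follows.

Take $h_0,A_0,R$ from Lemma \ref{dec}. Since $\mathcal T(g)\in K$ and the $V_j$ are convex,
\begin{align*}
n^{-3}&\ge\sum_j\E V_j(\la\mathcal T(g),v_j\ra)\\
&\ge\sum_j\E V_j(Y_j)+\E\la F,h_0-h+(A_0-A)g\ra+\E\la F,R\ra .
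\end{align*}
The derivative of \eqref{J} at $(h,A)$ in the direction of $(h_0,A_0)$ is nonnegative. As $\frac12|h|^2+wS(A)$ is convex, this gives
$$\E\la F,h_0-h+(A_0-A)g\ra\ge\tfrac12|h|^2+wS(A)-\tfrac12|h_0|^2-wS(A_0).$$
By Lemma \ref{dec}, $\frac12|h_0|^2+wS(A_0)\le\Upsilon-\frac12\E|R|^2$ and $\E\la F,R\ra=\E\la\widetilde F,R\ra$. Therefore
$$\Upsilon+n^{-3}\ge J+\E\la\widetilde F,R\ra+\tfrac12\E|R|^2\ge J-\tfrac12\E|\widetilde F|^2 ,$$
which is \eqref{v2}. Finally, $m_j\le\Theta_j$ and $\sigma_j\le1$, so by \eqref{elem},
$$\E V_j(Y_j)\ge a\,\P\{Y_j>\Theta_j'+1\}\ge\P\big\{Y_j>\Theta_j'+1+\sqrt{2\log(1/a)}\big\}.$$
This proves \eqref{v3}.
\end{proof}

\begin{proposition}\label{chaos}
Assume \eqref{H} with $\lambda>0$. Let $l_0$ be an integer with $2\le l_0\le\log n$, and suppose that
$$\varrho:=\frac{17e\sqrt{2\lambda}\,\log n}{l_0\tau^2}\le\frac12 .$$
Then $\frac12\E|\widetilde F|^2\le(\e_1+\e_2)J+n^{-6}$, where $C$ is an absolute constant and
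$$\e_1=4w\Big(n^{17\lambda/\tau^2}-1+\frac{2\varrho^{\,l_0}}{\sqrt\lambda}\Big),\qquad\e_2=CM\big(\tau^{-2l_0}+\lambda^{-1}\big)\frac{a\sqrt{\log n}}\tau .$$
\end{proposition}
\begin{proof}
{\it Step 1: the expansion.} Put $s_j^2=\sigma_j^2+\tau^2$, $z_j=(\Theta_j'-m_j)/s_j$ and $p_j=\Psi(z_j)$, so that $\E V_j'(Y_j)=ap_j$. Differentiating in $m_j$,
$$b_{j,l}:=\E V_j^{(l+1)}(Y_j)=a\,s_j^{-l}H_{l-1}(z_j)\varphi(z_j),\qquad l\ge1,$$
where $H_l(z)=\E(z+i\zeta)^l$ is the Hermite polynomial. In particular $b_{j,1}=\theta_j$. Parseval's identity for $a\mathbf 1\{\zeta>z_j\}$ reads
\begin{equation}\label{pars}
\sum_{l\ge1}\frac{b_{j,l}^2s_j^{2l}}{l!}=a^2p_j(1-p_j),
\end{equation}
and Mehler's formula gives $\E f_if_j=\sum_{l\ge2}b_{i,l}b_{j,l}c_{ij}^l/l!$.

If $|z_j|>4\sqrt{\log n}$, then $\E f_j^2\le n^{-8}$ by \eqref{pars}. These indices contribute at most $n^{-3}$ to the $L^2$ norm of $\widetilde F$. In the rest of the proof, sums over $i,j$ run over the other indices. With $r_{ij}=\la v_i,v_j\ra$, we have
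$$\tfrac12\E|\widetilde F|^2\le n^{-6}+\sum_{l\ge2}\frac{\Sigma_l}{l!},\qquad\Sigma_l=\sum_{i,j}b_{i,l}b_{j,l}\,r_{ij}c_{ij}^l .$$
From $|H_l(z)|\le\E(z^2+\zeta^2)^{l/2}\le(z^2+l)^{l/2}$ we get
\begin{equation}\label{bb}
|b_{i,l}b_{j,l}|\le\theta_i\theta_j\Big(\frac{16\log n+l}{\tau^2}\Big)^{l-1}.
\end{equation}
Also $\E V_j(Y_j)=as_j\E(\zeta-z_j)_+$, and $\E(\zeta-z)_+\ge c\Psi(z)/(1+|z|)$ with $c>0$ absolute. Hence
\begin{equation}\label{diag}
a^2\sum_jp_j\le C\,\frac{a\sqrt{\log n}}\tau\,J .
\end{equation}

{\it Step 2: degrees $l\le l_0$.} Since $A\preceq I$, we have $0\preceq(c_{ij})\preceq(r_{ij})$ as matrices. By Schur's product theorem, entrywise products of positive semidefinite matrices are monotone in each factor. We replace all but two of the factors $c_{ij}$ by $r_{ij}$, and then use \eqref{H}:
$$\Sigma_l\le\sum_{i,j}b_{i,l}b_{j,l}\,r_{ij}^{l-1}c_{ij}^2\le\lambda^{l-1}\sum_{i,j}|b_{i,l}b_{j,l}|c_{ij}^2+M\sum_jb_{j,l}^2 .$$
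Apply \eqref{bb} and \eqref{v1} to the first term, and \eqref{pars} with $s_j\ge\tau$ to the second. This gives
\begin{equation}\label{low}
\sum_{l=2}^{l_0}\frac{\Sigma_l}{l!}\le\big(n^{17\lambda/\tau^2}-1\big)4wJ+M\tau^{-2l_0}a^2\sum_jp_j .
\end{equation}

{\it Step 3: degrees $l>l_0$.} Call $(i,j)$ close if $|c_{ij}|>\sqrt{2\lambda}$. Suppose that $q$ indices $j$ are close to a given $i$. Summing over them with suitable signs,
$$2\lambda q^2\le\Big\la A^2v_i,\sum_j\pm v_j\Big\ra^2\le\Big|\sum_j\pm v_j\Big|^2\le qM+\lambda q^2,$$
so $q\le M/\lambda$. For any pair, $|c_{ij}|\le s_is_j$, so \eqref{pars} and the Cauchy-Schwarz inequality give $\sum_l|b_{i,l}b_{j,l}c_{ij}^l|/l!\le a^2(p_i+p_j)/2$. The close pairs thus contribute at most $M\lambda^{-1}a^2\sum_jp_j$.

For the other pairs we use $16\log n+l\le17\,l\log n/l_0$ and $l^{l-1}\le e^{l-1}l!$. By \eqref{bb},
$$\frac{|b_{i,l}b_{j,l}c_{ij}^l|}{l!}\le\theta_i\theta_jc_{ij}^2\,\frac{\varrho^{\,l-1}}{\sqrt{2\lambda}} .$$
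By \eqref{v1} we conclude that
\begin{equation}\label{high}
\sum_{l>l_0}\frac{\Sigma_l}{l!}\le\frac{2\varrho^{\,l_0}}{\sqrt\lambda}\,4wJ+M\lambda^{-1}a^2\sum_jp_j .
\end{equation}
It remains to add \eqref{low} and \eqref{high} and to use \eqref{diag}.
\end{proof}

\subsection{Proof of (ii) and (iii).}
Increasing $\lambda=\lambda_n$ if necessary, we may assume that $\lambda\ge(\log n)^{-2}$. Choose
$$\tau=\frac\e5,\qquad a=n^{-\tau^2/2},\qquad l_0=\Big\lfloor\frac{\tau^2\log n}{8\log(1/\tau)}\Big\rfloor .$$
Then $\tau^{-2l_0}\le n^{\tau^2/4}$, so $\e_2\le n^{-\tau^2/4+o(1)}$. Further $\varrho=O(\sqrt\lambda)$, so $\varrho^{\,l_0}/\sqrt\lambda\to0$.

In case (ii), take $w=1$ and note that $n^{17\lambda/\tau^2}\to1$. In case (iii), take $w=n^{-\e}$ and note that $n^{17\lambda/\tau^2}=n^{o(1)}$. In both cases $\e_1\to0$. Hence \eqref{v2} and Proposition \ref{chaos} give $\Upsilon\ge(1-\e)J-1/n$ for large $n$. The shift in \eqref{v3} is $4\tau\sqrt{\log n}+1\le\e\sqrt{\log n}$, and $\Lambda_w$ is nonincreasing in $\Theta$. The theorem follows.\qed

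\begin{remark}\label{shift}
If \eqref{H} holds with $\lambda=(\log n)^{-10}$ and $M\ge1$, take instead $w=1$, $l_0=2$, $\tau^2=1/\log n$ and $a=M^{-1}(\log n)^{-12}$. Then $\e_1+\e_2=O(1/\log n)$. So (ii) holds with the shift $4+(2\log M+24\log\log n)^{1/2}$.
\end{remark}

\begin{remark}[Optimality]\label{opt}
Let $q$ be a large prime, $s\le q$ and $d=sq$. With independent $\mathcal N(0,1)$ variables $g_{i,x}$, consider the $n=2q^2$ variables
$$\pm s^{-1/2}\sum_{i=1}^sg_{i,\,x+iy},\qquad x,y\in\Z/q\Z .$$
They satisfy \eqref{H} with $\lambda=1/s$ and $M=2$. The average of $v_j\otimes v_j$ acts as $I/d$ on the arrays whose $s$ rows have sum zero. For any tilt, the average of $\sigma_j^2$ is therefore at least $u-1/q$, where $u=\tr A^2/d$. Also $S(A)\ge\frac d2(u-1-\log u)$.

Let $s=\lfloor(\log q)/200\rfloor$. Requiring all $|g_{i,x}|\le1$ shows that $\Upsilon(\sqrt s)\le d/2$. If $S(A)\le d$, then $u\ge e^{-3}$, so a positive proportion of the $\sigma_j^2$ exceed $1/50$. Then $\sum_j\P\{Y_j>2\sqrt s\}\ge q^{3/2+o(1)}>d$. Hence $\Lambda(2\sqrt s)\ge d$, and (ii) fails for small $\e$, although $\lambda=O(1/\log n)$.

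Now let $s$ be fixed. Requiring all $g_{i,x}^2\le(\log q)/s$ shows that $\Upsilon(\sqrt{\log q})\le q^{1-1/(2s)+o(1)}$. If $S(A)\le cd$ with $c$ small, a positive proportion of the $\sigma_j^2$ exceed $0.8$, and more than $q$ exceedances of $1.1\sqrt{\log q}$ are expected. Hence $\Lambda_w(1.1\sqrt{\log q})\ge cwq$, and (iii) fails for $\lambda=1/s$ and small $\e$.
\end{remark}

\section{Proof of Theorem \ref{stat}.}\label{s4}

\subsection{Intermediate results.}
We take $v_j(x)=e^{ijx}$ in the real Hilbert space $\mathcal H=\{f\in L^2(\mu):f(-x)=\overline{f(x)}\}$. Theorem \ref{main} is applied in a finite-dimensional subspace containing the vectors in use, and operators $A$ are extended by the identity on its orthogonal complement.

\begin{lemma}\label{vari}
Fix $0<c<b<1$ and $0<\e<1/3$, and let $n$ be large.

{\rm (i)} There is $0\prec A\preceq I$ with $S(A)=O(n^b)$ and $|Av_j|^2\le\P\{D\ge b\}+\e$ for $1\le j\le n$.

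{\rm (ii)} If $0\prec A\preceq I$ and $S(A)\le n^{b-c}$, then $|Av_j|^2\ge\P\{D>b\}-\e$ for all but $O(n^{1-c})$ indices $1\le j\le n$.
\end{lemma}
\begin{proof}
(i) Partition the circle into arcs of length between $\e/2n$ and $\e/n$. If an arc meets $\{D_n<b\}$, its closed $1/n$-neighborhood has mass greater than $n^{-b}$. These neighborhoods have bounded overlap, so there are $O(n^b)$ such arcs. Each $v_j$ is at squared distance at most $\e^2+\mu\{D_n\ge b\}$ from the complex span of their indicators. Let $\mathcal E\subset\mathcal H$ be the image of this span under the contraction $f\mapsto\frac12(f(x)+\overline{f(-x)})$, which fixes $v_j$. Take $A=\e I$ on $\mathcal E$ and $A=I$ on $\mathcal E^\perp$. Then $S(A)\le\dim\mathcal E\,\log(1/\e)$ and $|Av_j|^2\le2\e^2+\mu\{D_n\ge b\}$. Finally $\limsup\mu\{D_n\ge b\}\le\P\{D\ge b\}$.

(ii) Let $G=\{D_n>b\}$ and $v_j'=v_j\mathbf 1_G\in\mathcal H$. Partition the circle into arcs $\Delta$ of length between $1/2n$ and $1/n$; then $\mu(\Delta\cap G)\le n^{-b}$. For $P=\sum_{j\le n}y_je^{ijx}$ we have $\sup_\Delta|P|^2\le2n\int_\Delta|P|^2+2\int_\Delta|PP'|$. Summing over the arcs, as in the large sieve,
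$$\Big|\sum_jy_jv_j'\Big|^2=\int_G|P|^2\dd\mu\le Cn^{1-b}\sum_jy_j^2,\qquad y\in\R^n .$$
So $\sum_jv_j'\otimes v_j'\preceq Cn^{1-b}I$, and by \eqref{elem},
$$\sum_j|(I-A)v_j'|^2\le Cn^{1-b}\|I-A\|_2^2=O(n^{1-c}).$$
For all but $O(n^{1-c})$ indices we thus have $|(I-A)v_j'|\le\e/3$. For those,
$$|Av_j|\,\mu(G)^{1/2}\ge\la v_j,Av_j'\ra\ge\mu(G)-\e/3,$$
whence $|Av_j|^2\ge\mu(G)-2\e/3$. Finally $\liminf\mu(G)\ge\P\{D>b\}$.
\end{proof}

Considering the point of least norm in the convex hull of the $v_j$, one sees that
$$\Cp(n)=\min\{|h|^2:\ \la h,v_j\ra\ge1,\ 1\le j\le n\}.$$
Let $h_n$ be the minimizer when this quantity is finite. Under the assumption of (2) we have, as in \cite{FFM},
\begin{equation}\label{cap}
\log\Cp(n)/\log n\to\kappa .
\end{equation}
Indeed $2\cdot\mathbf 1_{[-1/n,1/n]}/\mu([-\frac1n,\frac1n])$ is admissible if $\kappa<\infty$. Conversely, \eqref{win} gives $|\sum\omega_jv_j|^2\le\mu([-n^{\e-1},n^{\e-1}])+O(n^{-k})$ for all fixed $\e,k>0$.

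\subsection{Proof of the theorem.}
Let $\Upsilon'\le\Upsilon''$ denote minus the logarithms of the one-sided and of the two-sided probability.

{\it Upper bounds.} Let $\beta<b<1$, and choose $\e$ with $(1-b)(\P\{D\ge b\}+\e)<\eta$. Take $h=0$ and $A$ from Lemma \ref{vari}(i). Then $\sum_j\P\{|Y_j|>\Theta_n-2\}\le n^b$ for large $n$, and Theorem \ref{main}(i) gives $\Upsilon''=O(n^b)$.

If $\kappa<\infty$, the tilt $(-2\sqrt{\log n}\,h_n,I)$ and \eqref{cap} give $\Upsilon'\le n^{\kappa+o(1)}$, also when $\eta=0$.

In case (3), fix $\rho>\sqrt{\eta_*}-\sqrt\eta$. Since $\P\{D=\kappa\}=0$, there are $0<b<\kappa$ and $\e>0$ with
$$(\sqrt\eta+\rho)^2>(1-b)(\P\{D\ge b\}+\e).$$
Take $h=-\rho\sqrt{2\log n}\,h_n$ and $A$ from Lemma \ref{vari}(i). For each fixed $\delta$ we get $\Lambda(\Theta_n-\delta)\le\rho^2\Cp(n)\log n+O(n^b)$. By \eqref{cap} the last term is negligible. Theorem \ref{main}(i) with $\delta$ large gives the upper bound in (3).

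{\it Lower bounds.} First, $\Upsilon'\ge n^{-o(1)}$. Otherwise, along a subsequence, Theorem \ref{main}(iii) with $\e$ small gives tilts for which $|h|$, $S(A)$ and $\sum_j\P\{Y_j>\Theta_n+\e\sqrt{\log n}\}$ tend to $0$. Then $m_j\to0$ and $\sigma_j\to1$ uniformly. As $\eta<1$, the sum tends to infinity, a contradiction.

Now fix $0<b<1$ such that
$$\rho_b:=\sqrt{(1-b)\P\{D>b\}}-\sqrt\eta>0 .$$
Every $b\in(0,\beta)$ has this property. Fix $0<\rho<\rho_b$ and $0<c<b/3$, and then a small $\e<c$. Suppose that $n$ is large and $\Upsilon'\le n^{b-3c}$. Put $\Theta^*=\Theta_n+\e\sqrt{\log2n}$. Theorem \ref{main}(iii) provides a tilt with $m_j\le\Theta^*$ for all $j$, and
$$\tfrac12|h|^2\le\frac{\Upsilon'}{1-\e}+1,\qquad S(A)\le n^{b-c},\qquad\sum_j\P\{Y_j>\Theta^*\}\le n^{b-c}.$$
For all but $O(n^{1-c})$ indices, $\P\{Y_j>\Theta^*\}\le n^{b-1}$ and, by Lemma \ref{vari}(ii), $\sigma_j^2\ge\P\{D>b\}-\e$. If $\e$ is small enough, these indices satisfy
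\begin{equation}\label{mean}
m_j\le\Theta^*-(1-o(1))\,\sigma_j\sqrt{2(1-b)\log n}\le-\rho\sqrt{2\log n}.
\end{equation}

If $\Upsilon''\le n^{b-3c}$, the same argument for the $2n$ variables $\pm X_j$ gives \eqref{mean} for both $m_j$ and $-m_j$, which is absurd. Letting $c\downarrow0$ and $b\uparrow\beta$ proves (1).

In the one-sided case we remove the exceptional indices by averaging. Let $B=\lceil n^{1-c/2}\rceil$ and $\bar h(x)=h(x)B^{-1}\sum_{0\le l<B}e^{-ilx}$. Then $|\bar h|\le|h|$. By \eqref{mean} and the bound $m_j\le\Theta^*$, for $1\le j\le n-B$,
$$\la\bar h,v_j\ra=\frac1B\sum_{0\le l<B}m_{j+l}\le-(\rho-o(1))\sqrt{2\log n}.$$
So $\frac12|h|^2\ge(\rho^2-o(1))\Cp(n-B)\log n$. We have shown that for large $n$,
$$\Upsilon'>n^{b-3c}\qquad\text{or}\qquad\Upsilon'\ge(1-2\e)\rho^2\Cp(n-B)\log n .$$
With \eqref{cap}, this proves (2). In case (3), take $b$ slightly larger than $\kappa$ and $3c<b-\kappa$. The first alternative is excluded, because $\Upsilon'\le n^{\kappa+o(1)}$. Since $\rho_b\to\sqrt{\eta_*}-\sqrt\eta$ as $b\downarrow\kappa$, the second gives the lower bound in (3).\qed

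\section{Proofs of Theorem \ref{ap} and Corollary \ref{dir}.}\label{s5}

\subsection{Proof of Theorem \ref{ap}.}
Let $n=\lceil U(1+L_N)\log U\rceil=U^{1+o(1)}$ and $t_j=jU/n$. We have $X(t_j)=\la g,v_j\ra$ with $v_j=Bu_j$, where
$$u_j=\sqrt2\,(\cos L_kt_j,\ \sin L_kt_j)_{k\le N}\in\R^{2N}$$
and $B$ is diagonal, equal to $a_k/\sqrt2$ on the $k$-th pair of coordinates. Note that $\|B\|_2=1$. Lemma \ref{grid} and Theorem \ref{main}(ii) both apply to this grid.

For fixed $0<\eta'<1$, $\Gamma(\eta')$ is bounded away from zero. Indeed $U^{1-\eta'/s}\ge1$ if $s\ge\eta'$, and $\mathcal I(s)\ge\eta'-1-\log\eta'$ otherwise. Additive errors $o(1)$ are therefore harmless.

Let $0<s_k\le1$ with $\sum a_k^2s_k\le s\le1$. Take $h=0$, and let $A$ equal $\sqrt{s_k}$ on the $k$-th pair of coordinates. Then $S(A)=\sum(s_k-1-\log s_k)$ and $\sigma_j^2\le s$. For fixed $\delta$ and large $U$, uniformly in $s$,
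$$\sum_j\P\{|Y_j|>\Theta-3-\delta\}\le nU^{-(\eta-\e/2)/s}\le U^{1-(\eta-\e)/s}.$$
Theorem \ref{main}(i) with $\delta$ large and Lemma \ref{grid} give the first inequality of the theorem.

Let $\Upsilon=-\log\P\{\sup_{[0,U]}X\le\Theta\}$. The same argument with $A=I$ shows that $\Upsilon\le U^{1-\eta/2}$ for large $U$. Put $\e'=\e/14$, $\Theta^*=\Theta+\e'\sqrt{\log n}$ and $\Upsilon_1=(\Upsilon+2/n)/(1-\e')$. By Theorem \ref{main}(ii) there is a tilt with $m_j\le\Theta^*$ for all $j$, and
$$\tfrac12|h|^2+S(A)+\sum_j\P\{Y_j>\Theta^*\}\le\Upsilon_1 .$$
Define $z$ by $\Psi(z)=\Upsilon_1U^{\e'}/n$. Then $z\asymp\sqrt{\log U}$ and
\begin{equation}\label{z}
z^2/2=\log(U/\Upsilon_1)-(\e'+o(1))\log U .
\end{equation}
All but $nU^{-\e'}$ indices satisfy $m_j+z\sigma_j\le\Theta^*$, and every index satisfies $m_j+z\sigma_j\le\Theta^*+z$. Hence
\begin{equation}\label{avg}
\sum_j\omega_jm_j+z\sum_j\omega_j\sigma_j\le\Theta^*+o(1).
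\end{equation}
The first sum is $\la h,\sum\omega_jv_j\ra$. It is $o(1)$ by \eqref{win}, since $|h|\le\sqrt U$ and $UL_1\ge U^c$.

To bound the second sum from below, let $\sqrt{s_k}$ be the mean of the two diagonal entries of $A$ in the $k$-th pair of coordinates. Let $\bar A$ be diagonal, equal to $\sqrt{s_k}$ on that pair, and put $s=\sum a_k^2s_k=|\bar Av_j|^2$. We have $\tr\bar A^2\le\tr A^2$, and Hadamard's inequality gives $\det\bar A\ge\det A$. Thus
\begin{equation}\label{Is}
\mathcal I(s)\le S(\bar A)\le S(A)\le\Upsilon_1 .
\end{equation}
Write $\sum\omega_ju_j\otimes u_j=I+Z$. This matrix is unitarily equivalent to the Gram matrix of the functions $e^{\pm iL_kt}$ for the weights $\omega_j$ on the grid. By \eqref{win} and the separation of the frequencies, the off-diagonal absolute row sums of the latter tend to $0$ uniformly. So $\|Z\|\to0$. Since $\|\bar AB\|_2=\sqrt s$ and $\|AB\|_2\le1$,
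$$\sqrt s\sum_j\omega_j\sigma_j\ge\sum_j\omega_j\la Av_j,\bar Av_j\ra=\tr\big(B\bar AAB(I+Z)\big)\ge s-\|Z\|\sqrt s .$$
Now \eqref{avg} gives $z\sqrt s\le\Theta+2\e'\sqrt{\log U}$. By \eqref{z},
$$\log(U/\Upsilon_1)\le(\eta+7\e')s^{-1}\log U,$$
so that $U^{1-(\eta+\e)/s}\le\Upsilon_1U^{-\e/2}$. Together with \eqref{Is}, this gives $\Gamma(\eta+\e)\le(1+o(1))\Upsilon_1$. The last inequality of the theorem follows.\qed

\subsection{Proof of Corollary \ref{dir}.}
We apply Theorem \ref{ap} with the frequencies $\log k$ and $a_k^2=k^{-2\sigma}/\mathcal A_N$, $2\le k\le N$. The gaps are at least $1/N$, so only the covariance condition needs checking. For $K<K'\le2K$, the Kusmin-Landau and van der Corput estimates \cite[Ch.\,8]{IK} give
$$\sum_{K<k\le K'}k^{it}\ll_\alpha\frac Kt+K^{1-c(\alpha)},\qquad1\le t\le K^{2\alpha},$$
with $c(\alpha)>0$. Discarding the terms $k\le\sqrt N$ and summing by parts over dyadic blocks, we get $|r(t)|\ll1/t+N^{-c'}$ on $[1,U]$, for some $c'>0$. So the condition holds with $\lambda=(\log U)^{-2}$.

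The problem defining $\mathcal I(s)$ is convex. By Lagrange's method, its minimizers are $s_k=(1+\theta(k/N)^{-2\sigma})^{-1}$ with $\theta\ge0$. For fixed $\theta$, the sums $\sum a_k^2s_k$ and $N^{-1}\sum(s_k-1-\log s_k)$ converge to the two integral expressions of the statement. By monotonicity, $\mathcal I(s)/N$ converges to the function $\iota(s)$ that they parametrize. This function is continuous on $(0,1]$ and positive on $(0,1)$.

Let $s_*=\eta\alpha/(\alpha-1)$. The ratio $U^{1-\eta/s}/N$ tends to $0$ for $s<s_*$, and to infinity for $s>s_*$. If $s_*<1$, it follows that $\Gamma(\eta)/N\to\iota(s_*)$. If $s_*\ge1$, then $U^{1-\eta}\le N$, and for every fixed $s<1$,
$$\min\big(\mathcal I(s),U^{1-\eta/s}\big)\le\Gamma(\eta)\le U^{1-\eta}.$$
So in all cases $\log\Gamma(\eta)/\log U\to\min(1-\eta,1/\alpha)$. Both limits are continuous in $\eta$, and we conclude by letting $\e\downarrow0$ in Theorem \ref{ap}.\qed

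\section{Proof of Theorem \ref{har}.}\label{s6}

Put $\ell=\log\log x$ and write $X_x(t)=\la g,v(t)\ra$, so that $|v(t)|^2\le2\ell$. Let $e^{-\Upsilon}$ be the probability in the theorem. Fix $0<b<1$ and an integer $k\ge1$; implied constants may depend on both. Let
$$q=(\log x)^{(1-b)/k},\qquad\Omega_i=q^i(\log x)^b,\qquad0\le i\le k.$$
For $1\le i\le k$, let $X^i$ be the part of $X_x$ with $\Omega_{i-1}<\log p\le\Omega_i$. Its covariance is $\frac12(c_i(t-s)+c_i(t+s))$, where by the prime number theorem
\begin{align*}
c_i(y)&=\sum_{\Omega_{i-1}<\log p\le\Omega_i}\frac{\cos(y\log p)}{p^{1+2/\log x}}\\
&=\int_{\Omega_{i-1}}^{\Omega_i}e^{-2\xi/\log x}\cos(y\xi)\frac{\dd\xi}\xi+O\big((1+|y|)e^{-c\sqrt{\Omega_0}}\big).
\end{align*}
The integral is $\log q+O(1)$ for $y=0$, and $O(1/(\Omega_{i-1}|y|))$ otherwise. Hence, for distinct $s,t\in[1,T]$,
\begin{equation}\label{cov}
\E X^i(t)^2=\tfrac12\log q+O(1),\qquad\E X^i(s)X^i(t)=O\Big(\frac1{\Omega_{i-1}|s-t|}\Big).
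\end{equation}

\subsection{The upper bound for $\Upsilon$.}
Take $b>1-\eta$ and $k=1$. Let $v^0(t)$ be the part of $v(t)$ with $\log p\le\Omega_0$. It is Lipschitz with constant $\Omega_0\sqrt{2\ell}$. It therefore stays within distance $1$ of the span $\mathcal E$ of $(\log x)^{b+o(1)}$ of its values. Take $h=0$, $A=I/\ell$ on $\mathcal E$ and $A=I$ on $\mathcal E^\perp$. Then $S(A)\le(\log x)^{b+o(1)}$, and $|Av(t)|^2\le\frac12(1-b)\ell+O(1)$ by \eqref{cov}.

Lemma \ref{grid} applies to a grid of $n=\lceil\ell^4\log x\rceil$ points. On this grid,
$$\sum_j\P\big\{|Y_j|>\eta\ell-3-2\sqrt{2\ell}\big\}\le(\log x)^{1-\eta^2/(1-b)+o(1)}\le(\log x)^{b}.$$
Theorem \ref{main}(i), applied to the variables $\pm X_x(t_j)/\sqrt{2\ell}$, and Lemma \ref{grid} give $\Upsilon\le(\log x)^{b+o(1)}$. Now let $b\downarrow1-\eta$.

\subsection{The lower bound for $\Upsilon$.}
Take $b<1-\eta$. We apply Lemma \ref{test} with a test function carried by the points that are high at every scale, as in the multiscale second moment method \cite{Ki}. Put $z=\sqrt{2\log q}$, so that $\Psi(z)=q^{-1+o(1)}$, and let
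$$\chi(t)=\prod_{i=1}^k\frac{\mathbf 1\{X^i(t)>z(\E X^i(t)^2)^{1/2}\}}{\Psi(z)} .$$
Then $\E\chi(t)=1$. The primes with $\log p\le\Omega_0$ contribute to $X_x$ a centered process independent of $\chi$. So by \eqref{cov}, for large $x$,
$$\E[\chi(t)X_x(t)]\ge k\log q-O(1)=(1-b)\ell-O(1)\ge\eta\ell+1 .$$

For standard Gaussian variables $\xi,\xi'$ with correlation $\rho$, put $f(\rho)=\P\{\xi>z,\xi'>z\}/\Psi(z)^2$. We have $f(0)=1$, $f\le1/\Psi(z)$ and
$$f'(\rho)=\frac{e^{-z^2/(1+\rho)}}{2\pi\Psi(z)^2\sqrt{1-\rho^2}} .$$
Hence $f(\rho)=1+O(z^2|\rho|)$ when $z^2|\rho|=O(1)$. By independence, $\E\chi(s)\chi(t)=\prod_if(\rho_i)$, where $\rho_i$ is the correlation of $X^i(s)$ and $X^i(t)$. By \eqref{cov}, $z^2|\rho_i|=O(1/(\Omega_{i-1}|s-t|))$.

If $\Omega_0|s-t|\ge1$, the product is $1+O(1/(\Omega_0|s-t|))$. Otherwise let $j\le k$ be the largest index with $\Omega_{j-1}|s-t|<1$. The product is then at most $q^{j+o(1)}$, and for given $t$ and $j$ the set of such $s$ has measure at most $2q^{1-j}/\Omega_0$. Therefore
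\begin{equation}\label{two}
\sup_{1\le t\le T}\int_1^T\big|\E\chi(s)\chi(t)-1\big|\,\dd s\le q^{1+o(1)}/\Omega_0 .
\end{equation}

Let $\phi$ be the density of $1$ plus the sum of $m=\lfloor(T-1)/6\rfloor$ independent variables uniform on $[0,6]$. It is supported in $[1,T]$ and bounded by $1$. Its Fourier transform at $\log p$ has modulus at most $(3\log2)^{-m}\le2^{-m}$. As $T=2\ell^2$,
$$\Big|\int\phi(t)v(t)\dd t\Big|^2\le2\ell\,4^{-m}\le1/\log x .$$
Take $\psi=\phi\chi$. By this bound and \eqref{two}, the double integral in Lemma \ref{test} is at most $1/\log x+2\ell q^{1+o(1)}/\Omega_0$. Hence $\Upsilon\ge(\log x)^{b-(1-b)/k-o(1)}$. Letting $k\to\infty$ and $b\uparrow1-\eta$ completes the proof.\qed

\end{document}
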